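# Exact rates and constants in the Hausdorff metric for strongly mixing sequences under a local dependence condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Hausdorff distance between $n$ consecutive terms of a stationary sequence and their compact support, under the $(a,b)$-standard assumption and a local dependence condition on windows of length $n^\theta$. Louhichi obtained the i.i.d. rate in mean when the $\beta$-mixing coefficients are $O(n^{-\gamma})$ and $\theta(1+\gamma)\ge 1+\max(1,1/b)$. We assume only that the $\alpha$-mixing coefficients are $O(n^{-\gamma})$, and find the exact worst-case rate for all $b,\gamma,\theta$. The i.i.d. rate is guaranteed if and only if $\theta(1+\gamma)\ge1$ and $\gamma\ge1/b$. We also bound the almost sure leading constant, optimally for integer $b$: dependence multiplies the required sample size by at most $\max_{j\ge0}2^j(1-j\gamma)$, which equals one exactly when $\gamma\ge1/2$. No subpolynomial $\alpha$-mixing rate preserves the i.i.d. rate, even in probability. The main tool is a replacement for the union bound, derived from Grothendieck's inequality.

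**Keywords:** Hausdorff metric, strong mixing, local dependence condition, covering radius, Grothendieck's inequality, maximal correlation.

**2020 Mathematics Subject Classification:** Primary 60G10, 60F15. Secondary 60D05, 62G05.

**Contents.** 1. Introduction. 2. An approach based on Grothendieck's inequality. 3. Rates and constants for mixing random sequences. 4. Explicit examples. 5. Proofs.

## 1. Introduction

The Hausdorff metric measures how well a cloud of observations fills the set on which it lives. Let $(X_i)$ be a stationary sequence in $\mathbb R^d$ whose marginal law $\mu$ has compact support $\mathbb M$, and let $\mathbb X_n=\{X_1,\dots,X_n\}$. We study
$$H_n=d_H(\mathbb X_n,\mathbb M)=\sup_{x\in\mathbb M}\min_{i\le n}\|X_i-x\|.$$
Bounds on $H_n$ are used in set estimation and in the estimation of persistence diagrams [4].

Write $B(x,\epsilon)$ for the closed ball. Throughout, $\mu$ satisfies the *$(a,b)$-standard assumption*: for some $a,b,\epsilon_0>0$,
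$$\mu(B(x,\epsilon))\ge a\epsilon^b\qquad(x\in\mathbb M,\ 0<\epsilon\le\epsilon_0).\tag{1}$$
For i.i.d. observations the optimal rate is then $(\ln n/n)^{1/b}$ [4]. Exact constants and limit laws are known for regular supports, see [12, 13, 14].

For dependent observations, Kallel and Louhichi [9] studied the convergence of $H_n$ under several dependence conditions, and Aaron, Doukhan and Reboul [1] obtained rates for $R$-convex hulls. Gao, Hou and Lin [7] bounded moments of the distance from one fixed point to its $k$-th nearest neighbour, under geometric strong mixing and for $k$ at least of order $\ln n$. Cover times of dynamical systems are studied in [8, 15]. The closest work is that of Louhichi [11], which combines a mixing assumption with a local dependence condition. We recall both.

Consider the past $\sigma(X_i,i\le l)$ and the future $\sigma(X_i,i\ge l+n)$. The coefficient $\alpha_n$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over past events $A$ and future events $B$. The coefficient $\beta_n$ is the total variation distance between the joint law of past and future and the product law, and $\rho_n$ is their maximal correlation. A supremum over $l$ is taken in each case. One has $2\alpha_n\le\beta_n$ and $4\alpha_n\le\rho_n$, see [3].

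The local coefficient of [11], modelled on Leadbetter's condition $D'$ [10], is
$$\Lambda(n,p,\epsilon)=n\sup_{x\in\mathbb M}\sum_{r=2}^p\mathbb P\big(X_1\in B(x,\epsilon),\,X_r\in B(x,\epsilon)\big).$$

**Definition 1.1.** *For $\theta\in(0,1)$ and $c_0>0$, put*
$$p_n=[n^\theta/4],\qquad r_n=(c_0\ln n/n)^{1/b},\qquad \Lambda_n=\Lambda(n,p_n,r_n).$$
*Condition $(\mathcal L_\theta)$ holds if $\Lambda_n=O(\ln n)$ for some $c_0$. Condition $(\mathcal L^0_\theta)$ holds if $\Lambda_n=o(\ln n)$ for some $c_0$.*

Both conditions hold for every $\theta<1$ under the two-point bound of [11, Corollary 3.6]: for small $\epsilon$,
$$\sup_{x\in\mathbb M}\sup_{r\ge2}\mathbb P\big(X_1\in B(x,\epsilon),\,X_r\in B(x,\epsilon)\big)\le C\epsilon^{2b}.\tag{2}$$
Neither can hold with $\theta=1$, as we note after (9).

Theorem 3.4 of [11] assumes $\beta_n=O(n^{-\gamma})$ and $\Lambda(n,p_n,\epsilon_n)=O(1)$, for some $\epsilon_n\to0$ with
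$$\epsilon_n^{-b}\exp(-4^{-b-1}an\epsilon_n^b)=O\big((\ln n/n)^{1/b}\big).$$
This forces $\liminf n\epsilon_n^b/\ln n>0$, so these hypotheses imply $(\mathcal L^0_\theta)$. Conversely, $\epsilon_n=r_n$ is an admissible radius when $c_0$ is large. That theorem gives the i.i.d. rate for $\mathbb EH_n$ when $\theta(1+\gamma)\ge1+\max(1,1/b)$. When $\gamma<\max(1,1/b)$ and $\theta(1+\gamma)>1$, it gives the rate $n^{-\min(1,1/b)(\theta(1+\gamma)-1)}$, with an additional logarithm if $b=1$.

Our purpose is to replace these bounds by optimal ones, under $\alpha$-mixing only. Theorem 3.1 gives a rate for all $b,\gamma,\theta$. As soon as $\theta(1+\gamma)\ge1$, it reads
$$\mathbb EH_n=O\big((\ln n/n)^{1/b}+n^{-\gamma}\big).$$
For instance, under (2) with $b=3$ and $\gamma=1/2$, the bound of [11] is slower than $n^{-1/6}$, while ours is $(\ln n/n)^{1/3}$. Theorem 3.3 gives the leading constant. Theorems 4.1 and 4.2 show that the rate and the constant are attained. These lower bounds concern $H_n$ itself, and we do not consider other estimators of $\mathbb M$.

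The argument of [11] bounds the probability of missing one ball and then sums over a net. This multiplies the mixing error by the number $N$ of balls. We follow the whole set of missed balls, and show that it shrinks each time the sample size doubles. After $J$ doublings, $N$ is replaced by $N^{1/J}$.

Section 2 states this inequality, Section 3 the upper bounds, and Section 4 the examples. The proofs are collected in Section 5.

We write $[\cdot]$ for the integer part and $cst$ for positive constants that may change. The notation $u\asymp v$ means that $u/v$ stays between two positive constants. Finally,
$$Q(\epsilon,m)=\sup_{x\in\mathbb M}\mathbb P\Big(\min_{i\le m}\|X_i-x\|>\epsilon\Big),$$
which is non-increasing in both arguments.

## 2. An approach based on Grothendieck's inequality

We use Grothendieck's inequality with Krivine's bound $\pi/(2\ln(1+\sqrt2))<2$, see [6]. It states that if a finite real matrix satisfies $|\sum c_{ij}x_iy_j|\le K$ for all $x_i,y_j\in[-1,1]$, then $|\sum c_{ij}\langle v_i,w_j\rangle|\le2K$ for all vectors in the unit ball of a Euclidean space.

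Let $\xi,\zeta$ be random vectors with finitely many values, measurable with respect to a past and a future at lag $g$. Apply the inequality to the matrix $\mathbb P(\xi=v,\zeta=w)-\mathbb P(\xi=v)\mathbb P(\zeta=w)$. The scalar covariance inequality allows $K=4\alpha_g$, so
$$|\mathbb E\langle\xi,\zeta\rangle-\langle\mathbb E\xi,\mathbb E\zeta\rangle|\le8\alpha_g\,\max\|\xi\|\,\max\|\zeta\|.\tag{3}$$
This dimension-free covariance bound goes back to Dehling and Philipp [5]. We apply it to the indicator vectors of the missed sets.

**Proposition 2.1.** *Let $A_1,\dots,A_N$ be Borel sets and $q(\ell)=\max_i\mathbb P(\mathbb X_\ell\cap A_i=\emptyset)$. For all integers $J\ge1$ and $m>g\ge1$,*
$$\mathbb P\big(\exists i:\ \mathbb X_{2^Jm}\cap A_i=\emptyset\big)\le2^J\Big(N\prod_{j=0}^{J-1}\big(q(2^jm-g)+8\alpha_g\big)\Big)^{1/J}.$$

**Corollary 2.2.** *For $J,m,g$ as above, $n\ge2^Jm$, $\epsilon>0$ and $0<\epsilon'\le\epsilon_0$,*
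$$\mathbb P(H_n>\epsilon+\epsilon')\le2^J\Big(\frac{2^b}{a\epsilon'^{\,b}}\prod_{j=0}^{J-1}\big(Q(\epsilon,2^jm-g)+8\alpha_g\big)\Big)^{1/J}.$$

## 3. Rates and constants for mixing random sequences

The rate is expressed through the effective sample size
$$n_*=\min\Big(n,\ (n^\gamma\ln n)^{\frac1{(1-\theta)(1+\gamma)}}\Big).$$

**Theorem 3.1.** *Let $(X_i)$ be a stationary sequence satisfying (1) and $(\mathcal L_\theta)$, with $\alpha_n=O(n^{-\gamma})$ for some $\gamma>0$. There is a constant $C$ such that*
$$\mathbb P\big(H_n>C(\ln n/n_*)^{1/b}\big)=O(n^{-\gamma}).\tag{4}$$
*Consequently $H_n=O((\ln n/n_*)^{1/b})$ almost surely, and*
$$\mathbb EH_n=O\Big(\Big(\frac{\ln n}{n_*}\Big)^{1/b}+n^{-\gamma}\Big).\tag{5}$$

For large $n$, we have $n_*=n$ exactly when $\theta(1+\gamma)\ge1$. This gives the next statement.

**Corollary 3.2.** *If moreover $\theta(1+\gamma)\ge1$, the rate $(\ln n/n)^{1/b}$ holds almost surely, however small $\gamma$ is. It also holds in mean if $\gamma\ge1/b$.*

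We turn to the leading constant. For $\gamma>0$, define
$$c(\gamma)=\max_{j=0,1,2,\dots}2^j(1-j\gamma).$$
This function is continuous. It equals $1$ on $[1/2,\infty)$, $2(1-\gamma)$ on $[1/3,1/2]$, $4(1-2\gamma)$ on $[1/4,1/3]$, and so on. It tends to infinity at $0$, and we set $c(0)=\infty$.

**Theorem 3.3.** *Let $(X_i)$ be a stationary sequence satisfying (1) and $(\mathcal L^0_\theta)$, with $\alpha_n=O(n^{-\gamma})$ and $\theta(1+\gamma)\ge1$. Then*
$$\limsup_{n\to\infty}\frac{anH_n^b}{\ln n}\le c(\gamma)\quad\text{almost surely}.\tag{6}$$
*If $\gamma\ge1/b$, then also $\limsup\,(an/\ln n)^{1/b}\,\mathbb EH_n\le c(\gamma)^{1/b}$.*

Under $\beta$-mixing there is no loss in the constant.

**Proposition 3.4.**

(i) *If the hypotheses of Theorem 3.3 hold and $\beta_n=O(n^{-\gamma})$, then its conclusions hold with $1$ in place of $c(\gamma)$.*

(ii) *If (1) and (2) hold and $\beta_n\to0$, with no assumption on the speed, then $\mathbb P(anH_n^b>t\ln n)\to0$ for every $t>1$.*

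## 4. Explicit examples

### 4.1. A $\beta$-mixing sequence on a Cantor set

The first example attains (5), logarithms included.

**Theorem 4.1.** *Let $b,\gamma>0$ and $\theta\in(0,1)$. There is $a>0$ such that, for every $c_0>0$, some stationary sequence in $\mathbb R^{[b]+1}$ satisfies (1), $\beta_n=O(n^{-\gamma})$, $\Lambda_n\to0$ and, for all large $n$,*
$$\mathbb EH_n\ge cst\big((\ln n/n_*)^{1/b}+n^{-\gamma}\big).$$

For large $c_0$, this sequence satisfies the mixing and local hypotheses of [11] recalled in Section 1. Under those hypotheses, as under ours, the i.i.d. rate in mean is therefore guaranteed if and only if $\theta(1+\gamma)\ge1$ and $\gamma\ge1/b$.

### 4.2. A strongly mixing sequence on a sphere

Let $b\ge1$ be an integer and $\sigma$ the uniform probability on the sphere $\mathbb S^b\subset\mathbb R^{b+1}$. Define $a_b$ by $\sigma(B(x,\epsilon))\sim a_b\epsilon^b$. Then (1) holds for every $a<a_b$, so Theorem 3.3 applies with $a_b$ in place of $a$.

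For i.i.d. uniform points, $(a_bn/\ln n)^{1/b}\mathbb EH_n\to1$ by [14]. Thus the value $c(\gamma)=1$ for $\gamma\ge1/2$ is the i.i.d. constant. The second example covers all other exponents.

**Theorem 4.2.** *Let $(\delta_n)$ be a non-increasing sequence in $(0,1]$ with*
$$\gamma:=\liminf_{n\to\infty}\frac{\ln(1/\delta_n)}{\ln n}\in[0,1/2).$$
*There is a stationary sequence with marginal law $\sigma$ such that:*

- *every pair $(X_1,X_r)$, $r\ge2$, has density at most $4$ with respect to $\sigma\otimes\sigma$, so (2) holds;*
- *$\alpha_n\le\rho_n\le\delta_n$ for all $n$;*
- *for some deterministic $n_j\to\infty$, almost surely $\ \liminf_j a_bn_jH_{n_j}^b/\ln n_j\ge c(\gamma)$.*

Taking $\delta_n=n^{-\gamma}$ gives equality in (6). The case $\gamma=0$, together with Corollary 3.2, gives a dichotomy. Under (1) and (2), with $b$ an integer, the bound $\alpha_n\le\delta_n$ guarantees the i.i.d. rate in probability if and only if $\delta_n=O(n^{-\gamma})$ for some $\gamma>0$. By Proposition 3.4(ii), $\beta$-mixing needs no such restriction.

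## 5. Proofs

### 5.1. Proofs of Proposition 2.1 and Corollary 2.2

Put $\ell_j=2^jm-g$, so that $\ell_{j+1}=2\ell_j+g$, and put $e_j=q(\ell_j)+8\alpha_g$. If $e_j=0$ for some $j<J$, the probability to be bounded is zero. We therefore assume $e_j>0$. Let $Z_j$ be the number of sets $A_i$ missed by $\mathbb X_{\ell_j}$.

Among $X_1,\dots,X_{\ell_{j+1}}$, consider the first $\ell_j$ and the last $\ell_j$ variables. Let $U,V\subset\{1,\dots,N\}$ index the sets that they respectively miss. Then $Z_{j+1}\le|U\cap V|$, and both $|U|$ and $|V|$ have the law of $Z_j$.

For $s>0$, let $U'=U$ if $|U|\le s$ and $U'=\emptyset$ otherwise. Define $V'$ in the same way. The indicator vectors of $U'$ and $V'$ have norm at most $\sqrt s$, so (3) gives
$$\mathbb E|U'\cap V'|\le\sum_i\mathbb P(i\in U')\mathbb P(i\in V')+8\alpha_gs\le q(\ell_j)\,\mathbb E|V'|+8\alpha_gs\le e_js.$$
By Markov's inequality, for $s'>0$,
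$$\mathbb P(Z_{j+1}\ge s')\le2\,\mathbb P(Z_j>s)+e_js/s'.$$
Let $\Delta=(Ne_0\cdots e_{J-1})^{1/J}$, $s_0=N$ and $s_{j+1}=e_js_j/\Delta$. Since $\mathbb P(Z_0>s_0)=0$, induction gives $\mathbb P(Z_j\ge s_j)\le(2^j-1)\Delta$ for $1\le j\le J$. As $s_J=1$, the proposition follows.

For the corollary, take a maximal family $x_1,\dots,x_N\in\mathbb M$ with mutual distances greater than $\epsilon'$. The balls $B(x_i,\epsilon'/2)$ are disjoint, so $N\le2^b/(a\epsilon'^{\,b})$. If $\mathbb X_n$ meets every $A_i=B(x_i,\epsilon)$, then $H_n\le\epsilon+\epsilon'$. ∎

### 5.2. Proof of Theorem 3.1

We need a standard blocking estimate and the second moment inequality.

**Lemma 5.1.** *Let $G(m)$ denote either $Q(\epsilon,m)$ or $\mathbb P(H_m>\epsilon)$. If $G(p)\le1-h$ with $h>0$, then for all integers $k,g\ge1$,*
$$G(k(p+g))\le(1-h)^k+\alpha_g/h.\tag{7}$$
*Moreover, if $\epsilon\le\epsilon_0$, $u=a\epsilon^b$ and $S=\Lambda(1,p,\epsilon)$, then*
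$$Q(\epsilon,p)\le1-\frac{pu}{1+2S/u}.\tag{8}$$

**Proof.** Take blocks of length $p$ separated by gaps of length $g$. In the first case, say that a block fails if it misses a given ball $B(x,\epsilon)$. In the second, say that it fails if its Hausdorff distance to $\mathbb M$ exceeds $\epsilon$. The probability $\pi_k$ that the first $k$ blocks fail satisfies $\pi_{k+1}\le(1-h)\pi_k+\alpha_g$. This gives (7).

Let $Z$ count the visits of $X_1,\dots,X_p$ to $B(x,\epsilon)$, and let $v\ge u$ be the mass of this ball. Then $\mathbb EZ=pv$ and $\mathbb EZ^2\le pv+2pS$. Hence $\mathbb P(Z>0)\ge pv/(1+2S/v)$, which increases with $v$. ∎

Applying (8) with radius $r_k$ and window $p_k$ gives, for large $k$,
$$Q(r_k,p_k)\le1-h_k,\qquad h_k:=\frac{p_k\,ar_k^b}{1+2\Lambda_k/(ac_0\ln k)}\asymp k^{\theta-1}\ln k.\tag{9}$$
Since $h_k\le1$, this also shows that $\theta=1$ is impossible.

**Control of one ball.** Let $g_k=\max(p_k,\lceil C_1h_k^{-1/\gamma}\rceil)$, with $C_1$ so large that $\alpha_{g_k}\le h_k/8$. Put $m_k=2g_k\lceil1/h_k\rceil$. By (7),
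$$Q(r_k,m_k)\le e^{-1}+\tfrac18<\tfrac12,\qquad m_k\asymp\max\Big(\frac k{\ln k},\Big(\frac{k^{1-\theta}}{\ln k}\Big)^{1+1/\gamma}\Big).$$
Next put
$$T_k=2m_k\lceil\gamma\log_2k\rceil\asymp\max\Big(k,\ k^{(1-\theta)(1+\gamma)/\gamma}(\ln k)^{-1/\gamma}\Big).\tag{10}$$
Using (7) with $p=g=m_k$, we obtain for large $k$
$$Q(r_k,T_k)+8\alpha_{T_k}\le k^{-\gamma}+10\alpha_{m_k}\le k^{-\gamma/2}.$$

**Control of all balls.** Apply Corollary 2.2 with $\epsilon=\epsilon'=r_k$, $g=T_k$, $m=2T_k$ and $J=\lceil6/\gamma\rceil$. For large $k$ we have $2^b/(ar_k^b)\le k$, so
$$\mathbb P\big(H_{2^{J+1}T_k}>2r_k\big)\le2^Jk^{1/J-\gamma/2}\le2^Jk^{-\gamma/3}.\tag{11}$$

**Reduction of the error probability.** Let $R=\lceil3(1+\gamma)/\gamma\rceil$, $p=[n/(2R)]$ and $k=[c_1n_*]$. Note that $n^{\gamma/(1+\gamma)}\le n_*\le n$ for $n\ge3$. By (10) and the definition of $n_*$, we can fix $c_1>0$ so small that $2^{J+1}T_k\le p$ for all large $n$. Then (11) and (7), with $g=p$, give
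$$\mathbb P(H_n>2r_k)\le(2^Jk^{-\gamma/3})^R+2\alpha_p=O(n^{-\gamma}).$$
Since $r_k^b\asymp\ln n/n_*$, this is (4).

The bound (5) follows from $H_n\le\operatorname{diam}\mathbb M$. The almost sure bound follows from the Borel–Cantelli lemma along $n=2^i$, because $H_n$ is non-increasing. ∎

### 5.3. Proof of Theorem 3.3

**Lemma 5.2.** *Let $m(\epsilon)=\lceil1/(a\epsilon^b)\rceil$. Assume either the hypotheses of Theorem 3.3, or (1), (2) and $\alpha_n\to0$. Then $\limsup_{\epsilon\to0}Q(\epsilon,m(\epsilon))\le e^{-1}$.*

**Proof.** In the first case, let $k\ge3$ be the least integer with $r_k\le\epsilon$. Then $r_k\sim\epsilon$, and $(\mathcal L_\theta^0)$ gives $h_k\sim p_k/m(\epsilon)\to0$. Take $g=\lceil p_k(\ln k)^{-1/(2\gamma)}\rceil=o(p_k)$. We have
$$\Big[\frac{m(\epsilon)}{p_k+g}\Big]\sim\frac1{h_k},\qquad \frac{\alpha_g}{h_k}=O\big(k^{1-\theta(1+\gamma)}(\ln k)^{-1/2}\big)\to0.$$
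The claim follows from (9) and (7).

In the second case, fix an integer $R$ and take $p=[m(\epsilon)/(R+1)]$ and $g=[p/R]$. Then $R(p+g)\le m(\epsilon)$. By (2) and (8),
$$Q(\epsilon,p)\le1-(R+1+2C/a^2)^{-1}+o(1).$$
By (7), the upper limit in the lemma is at most $(1-(R+1+2C/a^2)^{-1})^R$. Let $R\to\infty$. ∎

For $t\ge0$ define
$$f(t)=\sum_{i\ge1}\min(\gamma,2^{-i}t)=\min_{j\ge0}(j\gamma+2^{-j}t).\tag{12}$$
To see the equality, bound the first $j$ terms by $\gamma$ and the others by $2^{-i}t$. For a suitable $j$ nothing is lost. The second expression shows that $f(t)>1$ for $t>c(\gamma)$, and $f(t)<1$ for $t<c(\gamma)$.

Fix $t>c(\gamma)$, and choose $J$ with $\sum_{i\le J}\min(\gamma,2^{-i}t)>1$. Define
$$\epsilon=\Big(\frac{t\ln n}{an}\Big)^{1/b},\qquad\epsilon'=\frac\epsilon{\ln n},\qquad g=\Big\lceil\frac{m(\epsilon)}{\ln n}\Big\rceil.\tag{13}$$
Then $\alpha_g\le n^{-\gamma+o(1)}$. If $\ell\sim2^{-i}n$, then $[\ell/(m(\epsilon)+g)]\sim2^{-i}t\ln n$. Lemma 5.2 and (7) therefore give
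$$Q(\epsilon,\ell)+8\alpha_g\le n^{-\min(\gamma,2^{-i}t)+o(1)}.$$
Apply Corollary 2.2 with $m=[n/2^J]$. Since $\epsilon'^{\,-b}=n^{1+o(1)}$, we obtain $\mathbb P(H_n>\epsilon+\epsilon')=O(n^{-\kappa})$ for some $\kappa>0$.

For $\lambda>1$, the Borel–Cantelli lemma along $n=[\lambda^i]$ and monotonicity give $\limsup anH_n^b/\ln n\le\lambda t$ almost surely. Letting $\lambda\downarrow1$ and $t\downarrow c(\gamma)$ proves (6).

Finally, put $\tilde H_n=(an/\ln n)^{1/b}H_n$. By (4), for some constant $C'$,
$$\mathbb E\tilde H_n\le\mathbb E\min(\tilde H_n,C')+cst\,(n/\ln n)^{1/b}n^{-\gamma}.$$
The last term tends to zero if $\gamma\ge1/b$. The reverse Fatou lemma completes the proof. ∎

### 5.4. Proof of Proposition 3.4

Fix $t>1$ and keep the notation (13). The sample contains $k\sim t\ln n$ blocks of length $m(\epsilon)$ separated by gaps $g$. As in [11], we use Berbee's coupling [2]. On an extended space it provides $k$ independent blocks with the same law as the original ones, each differing from its original with probability at most $\beta_g$. We allow a small proportion of these couplings to fail.

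Take the net $x_1,\dots,x_N$ of Subsection 5.1, so that $N\le n^{1+o(1)}$. Let $S_i$ be the number of independent blocks that meet $B(x_i,\epsilon)$. For $z,w\in(0,1)$, Lemma 5.2 gives
$$\mathbb P(S_i\le wk)\le z^{-wk}\,\mathbb Ez^{S_i}\le\big(z^{-w}(e^{-1}+z+o(1))\big)^k.$$
Choose $z$, and then $w$, so small that $z^{-w}(e^{-1}+z)<e^{-1/t}$. Then $\mathbb P(\min_iS_i\le wk)=O(n^{-\kappa})$ for some $\kappa>0$.

By Markov's inequality, more than $wk$ couplings fail with probability at most $\beta_g/w$. Outside these two events, the original sample meets every ball. Hence
$$\mathbb P(H_n>\epsilon+\epsilon')\le O(n^{-\kappa})+\beta_g/w.$$
Since $t>1$ is arbitrary and $g=n^{1+o(1)}$, this proves (ii). Part (i) follows as at the end of Subsection 5.3. ∎

### 5.5. Proof of Theorem 4.1

**The support.** Let $\nu$ be the fair coin measure on $\Omega=\{0,1\}^{\mathbb N}$. Put $d=[b]+1$, $\varrho=2^{-d/b}<1/2$, and
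$$\varphi(\omega)=\sum_{i\ge0}\varrho^i(\omega_{id+1},\dots,\omega_{id+d}),\qquad\mathbb M=\varphi(\Omega).$$
If the longest common prefix of $\omega$ and $\omega'$ has length $l$, then $\|\varphi(\omega)-\varphi(\omega')\|\asymp2^{-l/b}$. So the image of a measure whose $\nu$-density is bounded below satisfies (1). Also, missing a cylinder of length $l$ forces $H_n\ge cst\,2^{-l/b}$.

We take $X_s=\varphi(Y_sW_s)$ for $s\in\mathbb Z$, where the digit $Y_s$ is followed by the sequence $W_s\in\Omega$. The processes $Y$ and $W$ are independent.

Select each integer interval of length $l\ge1$ independently with probability $l^{-2-\gamma}/2$. Let $Y_s=1$ if $s$ lies in a selected interval, and $Y_s=0$ otherwise. Then $0<\mathbb P(Y_s=1)<1$, and
$$\mathbb P(Y_1=\dots=Y_n=1)\ge1-\exp\Big(-\tfrac12\sum_{l\ge n}(l-n+1)l^{-2-\gamma}\Big)\ge cst\,n^{-\gamma}.$$
Thus $\mathbb EH_n\ge cst\,n^{-\gamma}$.

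For any given $K\ge1$, we shall construct $W$ with marginal law at least $\nu/2$ and such that, for every cylinder $\mathcal C$ of length $l$,
$$\mathbb P(W_1\in\mathcal C,W_r\in\mathcal C)\le cst\,4^{-l}\qquad\big(2\le r\le K(l2^l)^\theta\big).\tag{14}$$
The marginal bound gives (1) with $a$ depending only on $b$ and $\gamma$. The event $X_s\in B(x,r_n)$ confines $W_s$ to a cylinder of length $l$ with $2^{-l}\asymp\ln n/n$. Choose $K$, depending on $c_0$, so that $p_n\le K(l2^l)^\theta$. Then (14) gives $\Lambda_n=O(n^{\theta-1}\ln^2n)\to0$.

**The case $\theta(1+\gamma)\ge1$.** Take $W$ i.i.d. with law $\nu$. Choose $l$ with $4n/\ln n\le2^l<8n/\ln n$, so that $n\le\frac12\,2^l\ln2^l$ for large $n$. By the coupon collector theorem, some cylinder of length $l$ is missed with probability tending to one. Hence $\mathbb EH_n\ge cst(\ln n/n)^{1/b}$. The mixing bound is checked at the end of the proof.

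**Construction for $\theta(1+\gamma)<1$.** Put $\delta=\min(\theta,1/8)$ and $i_j=[\delta j]$, and fix a large $j_0$. For $j\ge j_0$, the *cells of level $j$* are the $2^{i_j}$ cylinders of length $j$ with words
$$w\,0^{\,j-2i_j-1}\,1,\qquad w\in\{01,11\}^{i_j}.$$
All cells are disjoint, because $j$ is the position of the first $1$ after the first occurrence of $00$. For $j_0$ large, their union $E$ has $\nu(E)\le1/2$. Define
$$P_j=\lceil K(j2^j)^\theta\rceil,\quad\tau_j=2^{-j}P_j,\quad R_j=\lceil\tau_j^{-1/\gamma}/P_j\rceil,\quad L_j=R_jP_j,\quad\lambda_j=2^{1-j}/R_j.$$
Since $(1-\theta)/\gamma>\theta$, we have $L_j\asymp\tau_j^{-1/\gamma}$. Also $\lambda_jL_j=2\tau_j$ and $2^{i_j}\le P_j$.

Independently for each $s\in\mathbb Z$ and $j\ge j_0$, an *episode* of level $j$, occupying $[s,s+L_j)$, starts with probability $\lambda_j$. Number the cells of that level by $i=0,\dots,2^{i_j}-1$. The episode declares each cell active with probability $1/2$ and draws $\omega^{(i)}$ from $\nu$, all independently. For each active cell $i$ and each $0\le k<R_j$, it *proposes* at time $s+i+kP_j$ the word of the cell followed by $\omega^{(i)}+k$.

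Here the addition is that of $2$-adic integers. It preserves $\nu$, and $\omega+k$ and $\omega+k'$ share their first $l$ digits exactly when $2^l$ divides $k-k'$.

If exactly one proposal is made at time $s$, let $W_s$ be that proposal. Otherwise let $W_s=V_s$, where the $V_s$ are i.i.d. with law $\nu(\cdot\mid E^c)$ and independent of the episodes.

An episode makes at most one proposal at a given time. By the choice of $\lambda_j$, the expected number of proposals in a set $A\subset E$ at a given time is $\nu(A)$. By independence, $\mathbb P(W_s\in A)\ge\nu(A)(1-\nu(E))\ge\nu(A)/2$. For $A\subset E^c$ we have $\mathbb P(W_s\in A)\ge\nu(A)$. This is the required marginal bound.

**Proof of (14).** Each of $W_1$ and $W_r$ comes from an episode or from a variable $V_s$. Distinct sources are independent, so pairs of distinct sources contribute at most $(3\nu(\mathcal C))^2$. It remains to consider two proposals in $\mathcal C$ made by one episode, of level $j$ say.

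If they lie in the same cell, their times differ by at least $P_j2^{\max(l-j,0)}$. This is at least $K(l2^l)^\theta$: the claim is clear for $l\le j$, and for $l>j$ it holds because $j^\theta2^{-(1-\theta)j}$ decreases for $j\ge j_0$. So this case does not occur in (14).

If they lie in different cells, then $l<2i_j\le j/4$. The probability of a proposal of level $j>4l$ at time $1$ is at most $\sum_{j>4l}2^{i_j-j}\le cst\,4^{-l}$. This proves (14).

**A missed cell.** For large $n$, let $j\ge j_0$ be least with $n\lambda_j\le i_j/4$. The expected number of episodes of level $j$ meeting $[1,n]$ is at most $n\lambda_j+2\tau_j\le i_j/2$. So with probability at least $1/2$ there are at most $i_j$ of them.

Given such a configuration, each of the $2^{i_j}$ cells is inactive in all these episodes with probability at least $2^{-i_j}$, independently of the other cells. Hence a cell of level $j$ is missed with probability at least $(1-e^{-1})/2$, and $\mathbb EH_n\ge cst\,2^{-j/b}$.

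Put $k=j2^j$. Minimality of $j$ gives
$$n\asymp j/\lambda_j\asymp j\tau_j^{-1-1/\gamma}\asymp k^{(1-\theta)(1+\gamma)/\gamma}j^{-1/\gamma}.$$
Thus $j\asymp\ln n$, $k\asymp n_*$ and $2^{-j}=j/k\asymp\ln n/n_*$, as required.

**The mixing bound.** Recompute $(X_s)_{s\ge n}$ after deleting all intervals and episodes that start at times $\le0$. The result is independent of $(X_s)_{s\le0}$. It equals the true future unless a deleted interval or episode reaches time $n$. Therefore
$$\beta_n\le2\Big(\sum_{l>n}l^{-1-\gamma}+\sum_{j:\,L_j>n}2\tau_j\Big)=O(n^{-\gamma}),$$
because $\tau_j\asymp L_j^{-\gamma}$ decays geometrically. The second sum is absent when $W$ is i.i.d. ∎

### 5.6. Proof of Theorem 4.2

We first construct the visit times of one small set. They must have occasional long gaps, but small maximal correlation.

**Lemma 5.3.** *Let $0<\gamma<1/2$ and $1\le t<c(\gamma)$. There is $\kappa>0$ with the following property. For every large integer $N$, put $D=N\ln N$ and $L=[c(\gamma)D]$. There is a stationary $\{0,1\}^2$-valued sequence $(\xi_s,\eta_s)_{s\in\mathbb Z}$ such that the $\xi_s$ are i.i.d. with mean $1/N$, $\eta_s\le\xi_s$, and, as $N\to\infty$:*

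1. *$\mathbb E\eta_0\sim1/N$;*
2. *$\mathbb P(\eta_1=\dots=\eta_{[tD]}=0)\ge N^{-1+2\kappa}$;*
3. *$\rho_1(\eta)=O(N^{-\gamma}\ln^2N)$ and $\rho_L(\eta)=0$.*

**Proof.** The function $f$ of (12) is non-decreasing, concave and $1$-Lipschitz. It satisfies $f(v)=v$ for $v\le2\gamma$, and $f(v)=\gamma+f(v/2)$ for $v\ge2\gamma$. Put $F(l)=N^{-f(l/D)}$. The last identity and concavity give
$$F(x+y)\le N^{-\gamma}\sqrt{F(x)F(y)}\qquad(x+y\ge2\gamma D).\tag{15}$$

Let $\lambda(l)=F(l)/D^2$ for $2\gamma D\le l\le L$, and $\lambda(l)=0$ otherwise. Select each integer interval of length $l$ with probability $\lambda(l)$, independently of the others and of $\xi$. Put $\eta_s=0$ if $s$ lies in a selected interval, and $\eta_s=\xi_s$ otherwise.

A given time is covered with probability at most $\sum_ll\lambda(l)=O(N^{-2\gamma})$. This proves item 1. No selected interval contains both $0$ and $L$, so $\rho_L(\eta)=0$.

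Fix $t'\in(t,c(\gamma))$. At least $cst\,D^2$ intervals of length at most $t'D$ contain $\{1,\dots,[tD]\}$, and each is selected with probability at least $N^{-f(t')}/D^2$. So one of them is selected with probability at least $cst\,N^{-f(t')}$. Since $f(t')<1$, item 2 follows.

It remains to bound $\rho_1(\eta)$. Call a selected interval *crossing* if it contains $0$ and $1$. Write the union of the crossing intervals as $\{-A+1,\dots,A'\}$, with $A=A'=0$ if there is none. Then $\pi:=\mathbb P(A\ge1)=O(N^{-2\gamma})$, and we may assume $\pi\le1/2$. Put $\bar\lambda(x)=\sum_{l>x}\lambda(l)$. For $1\le x,y<L$,
$$\mathbb P(A=x)\ge\bar\lambda(x)/2>0,\qquad\mathbb P(A=x,A'=y)\le\lambda(x+y)+\bar\lambda(x)\bar\lambda(y).\tag{16}$$
The first bound counts configurations with exactly one crossing interval, and it also holds for $A'$. The second distinguishes whether the two endpoints come from one interval or from two.

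Let $\phi$ and $\psi$ be centred functions of $(\eta_s)_{s\le0}$ and $(\eta_s)_{s\ge1}$ respectively, each with variance one. Put $\Phi(x)=\mathbb E(\phi\mid A=x)$ and $\Psi(y)=\mathbb E(\psi\mid A'=y)$. The past is a function of $A$, of $(\xi_s)_{s\le0}$ and of the intervals contained in $(-\infty,0]$. The future is described symmetrically. By independence,
$$\mathbb E\phi\psi=\mathbb E\,\Phi(A)\Psi(A').$$

We have $\mathbb E\Phi(A)^2\le1$, so $\mathbb E|\Phi(A)|\mathbf 1_{A\ge1}\le\sqrt\pi$. Centring then gives $(1-\pi)|\Phi(0)|\le\sqrt\pi$. The same bounds hold for $\Psi$. Thus the event $A=0$ contributes at most $2\pi$ to $|\mathbb E\phi\psi|$, and the product term in (16) contributes at most $4\pi$. Using (15) for the remaining term,
$$|\mathbb E\phi\psi|\le6\pi+N^{-\gamma}I(\Phi)I(\Psi),\qquad I(\Phi)=\frac1D\sum_{x=1}^{L-1}\sqrt{F(x)}\,|\Phi(x)|.\tag{17}$$

We claim that
$$\frac1{D^2}\sum_{x=1}^{L-1}(L-x)F(x)\Phi(x)^2\le cst\,\ln N.\tag{18}$$

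First let $x\ge2\gamma D$. The Lipschitz property gives $F(x+y)\ge F(x)/e$ for $0\le y\le N$. Hence
$$2\,\mathbb P(A=x)\ge\bar\lambda(x)\ge\frac{\min(N,L-x)F(x)}{eD^2}\ge\frac N{eL}\cdot\frac{(L-x)F(x)}{D^2}.$$
These values of $x$ contribute at most $2eL/N=O(\ln N)$ to (18).

Now let $x<2\gamma D$, so that $F(x)=e^{-x/N}$. Consider the event
$$G_x=\{A=0,\ \xi_{-x+1}=\dots=\xi_0=0\}.$$
The past of $\eta$ has the same law given $G_x$ as given $A=x$. Indeed, in both cases its last $x$ entries vanish, and the earlier entries are the same function of variables unaffected by the conditioning. Therefore $\Phi(x)^2\,\mathbb P(G_x)\le\mathbb E\phi^2=1$. For large $N$,
$$\mathbb P(G_x)\ge\tfrac12(1-1/N)^x\ge F(x)/3.$$
So $F(x)\Phi(x)^2\le3$, and these values of $x$ contribute $O(1)$. This proves (18).

By (18) and the Cauchy–Schwarz inequality,
$$I(\Phi)^2\le cst\,\ln N\sum_{x=1}^{L-1}\frac1{L-x}\le cst\,\ln^2N.$$
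The same holds for $\Psi$, and (17) gives item 3. ∎

**Choice of the scales.** Let $\gamma$ now be as in Theorem 4.2. Choose $\gamma_j\in(\gamma,1/2)$ and $t_j\in[1,c(\gamma_j))$, for $j\ge1$, with $\gamma_j\to\gamma$ and $t_j\to c(\gamma)$. Apply Lemma 5.3 to $(\gamma_j,t_j)$, obtaining $\kappa_j$.

For fixed $j$, there are arbitrarily large $N$ with $\rho_1(\eta)\le\delta_L$. Otherwise $\delta_L\le N^{-\gamma_j+o(1)}$ for all large $N$, and monotonicity of $(\delta_n)$ would give $\gamma\ge\gamma_j$. For such $N$, item 3 yields $\rho_n(\eta)\le\delta_n$ for every $n$.

Choose such values $N_j$, so large that
$$N_j^{-\kappa_j}\le2^{-b-1-j},\qquad N_j\,\mathbb E\eta_0\ge1-2^{-j-2},$$
and that $n_j=[t_jN_j\ln N_j]$ is increasing, with $\ln n_j\sim\ln N_j$.

**The sequence.** At level $j$, take $[N_j^{1-\kappa_j}]$ copies of the corresponding pair $(\xi,\eta)$. All copies at all levels are independent. Enumerate them level by level as $(\xi^y,\eta^y)$, $y\ge1$.

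Since $\sum_y\mathbb E\xi^y_s\le2^{-b-1}$, only finitely many $\eta_s^y$ equal one at a given time. Let $Y_s$ be the largest such $y$, or $0$ if there is none, and put $w_y=\mathbb P(Y_s=y)$. For $y$ of level $j$,
$$\tfrac12\le(1-2^{-j-2})(1-2^{-b-j})\le N_jw_y\le1.\tag{19}$$
Also $\sum_{y\ge1}w_y\le2^{-b-1}$.

There are disjoint open caps $C_y\subset\mathbb S^b$ with $\sigma(C_y)=w_y$, $y\ge1$. To find them, proceed in order of non-increasing mass. Place each new centre outside the previous caps enlarged to twice their geodesic radii. This is possible because the enlarged caps have total mass at most $2^b\sum_{y\ge1}w_y\le1/2$. Let $C_0$ be the complement of all the caps.

Let the variables $U_{s,y}$ be uniform on $C_y$, independent of each other and of everything else. Set $X_s=U_{s,Y_s}$. This sequence is stationary with marginal law $\sigma$.

**Verification.** For $r\ge2$ and $y,y'\ge1$, (19) gives
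$$\mathbb P(Y_1=y,Y_r=y')\le\mathbb P(\xi_1^y=1)\,\mathbb P(\xi_r^{y'}=1)\le4w_yw_{y'}.$$
The bound $4w_yw_{y'}$ also holds if $y$ or $y'$ is zero, because $w_0\ge1/2$. So the pair densities are at most $4$.

The Csáki–Fischer theorem [3, Theorem 5.1] states that
$$\rho\Big(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i\Big)=\sup_i\rho(\mathcal A_i,\mathcal B_i)$$
when the $\sigma$-fields $\mathcal A_i\vee\mathcal B_i$ are independent. Since $X_s$ is a function of $(\eta_s^y)_y$ and $(U_{s,y})_y$, we obtain $\rho_n(X)\le\sup_y\rho_n(\eta^y)\le\delta_n$.

Finally, by item 2, the probability that no copy $\eta^y$ of level $j$ vanishes throughout $[1,n_j]$ is at most $\exp(-N_j^{\kappa_j}/2)$. This is summable in $j$. So almost surely, for all large $j$, the set $\mathbb X_{n_j}$ misses a cap of level $j$. By (19) this cap has mass $(1+o(1))/N_j$. Considering its centre, we get
$$\frac{a_bn_jH_{n_j}^b}{\ln n_j}\ge(1+o(1))\frac{n_j}{N_j\ln n_j}=(1+o(1))\,t_j\longrightarrow c(\gamma).$$
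This completes the proof of Theorem 4.2. ∎
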